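# The critical decay exponent of a monotone damping for second order gradient systems and their implicit discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $\ddot u+a(t)\dot u+\nabla F(u)=0$ and its variable step implicit discretization due to Horsin and Jendoubi, for nonincreasing dampings $a(t)\ge c(1+t)^{-\beta}$, $0<\beta<1$. For every $\beta>1/2$ we construct such a damping, and a polynomial $F$ on $\mathbb R^3$ whose critical points are all global minima, for which a bounded solution has no limit. If $\beta\le1/2$ and $F$ is analytic, all bounded solutions converge (for the scheme, under the step restriction of Horsin and Jendoubi). When a Łojasiewicz exponent $\theta$ is prescribed, the exact condition becomes $\beta\le 1/(2-4\theta)$ for convex $F$, and also for analytic $F$ if $1/\theta$ is an even integer at least $6$.

**Mathematics Subject Classification:** 34D05, 37N40, 65L20, 26E05.

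**Key words:** vanishing damping, Łojasiewicz inequality, nonconvergent trajectories, slow and fast solutions, implicit scheme.

## 1 Introduction

This paper is concerned with the convergence of the bounded solutions of
$$\ddot u(t)+a(t)\dot u(t)+\nabla F(u(t))=0,\qquad t\ge0,\tag{1}$$
in $\mathbb R^d$, and of the implicit discretization of (1) introduced by Horsin and Jendoubi [10]. The potential $F$ has a locally Lipschitz gradient. The damping may vanish at infinity, subject to
$$\frac{c}{(1+t)^\beta}\le a(t)\le1,\qquad c>0,\quad \beta\in(0,1).\tag{2}$$

For constant $a$ and analytic $F$, bounded solutions of (1) converge [8]. The proof rests on the inequality of Łojasiewicz [11]: for each critical point $b$ there are $\nu>0$ and an *exponent* $\theta\in(0,\frac12]$ such that
$$\|\nabla F(x)\|\ge\nu|F(x)-F(b)|^{1-\theta}\quad\text{for }x\text{ near }b.\tag{3}$$
Under (2), convergence was obtained by Haraux and Jendoubi [9] for the equation and in [10, Theorem 3.7] for the scheme. It is assumed there that the critical points are global minima with a common exponent $\theta$, and that $\beta<\theta/(1-\theta)$.

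For convex $F$ and $a(t)=c(1+t)^{-\beta}$, no restriction on $\beta\in(0,1)$ is needed [3, 12]; see [1] for other regular dampings. Since (2) only adds friction, one might expect the restriction in [9, 10] to disappear for convex or analytic potentials. The nonconvergent convex examples that we know of [2, 14] use much weaker dampings, such as multiples of $1/t$.

Our main result (theorem 3.5) shows that a restriction is necessary, even if $F$ is a polynomial and $a$ decreases to $0$. Set
$$\beta^*(\theta)=\frac1{2-4\theta},\qquad \beta^*(1/2)=+\infty.\tag{4}$$
For even $p\ge6$, the polynomial
$$\big(1+(x-1)^2\big)y^p+\big(1+(x+1)^2\big)z^p$$
has exponent $1/p$. For every $\beta\in(\beta^*(1/p),1)$, some nonincreasing damping satisfying (2) gives it a bounded solution without limit. Theorem 3.7 gives a convex example in dimension one, for every real $p>4$.

These examples are optimal among nonincreasing dampings, the endpoint included (theorem 4.3 and corollary 4.4; for the scheme we keep the step restriction of [10]). For instance, for such dampings and analytic potentials with $\theta=1/6$, the condition $\beta<1/5$ of [9, 10] can be relaxed to $\beta\le3/4$ and no further. For the class of all analytic potentials the exact condition is $\beta\le1/2$.

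The reason is that friction can preserve potential energy. Under constant damping, a slow solution in the sense of Haraux [7] still has an energy $e$ of order $T^{-2\beta^*}$ at time $T$. If the damping then drops to a level of order $\sqrt e$, which (2) permits when $\beta>\beta^*$, this energy produces a displacement of order one. For the polynomial, oscillations of $y$ push $x$ towards $1$, and oscillations of $z$ push it towards $-1$. The difficulty is to make $y$ and $z$ act in turn without ever increasing the damping, and we do this by counting zeros. Transverse oscillations in a widening valley also drive the examples of Morteza [14], where the damping is fixed and the potential is built by induction. Dampings designed to select decay modes of linear equations appear in [6].

Section 2 recalls the scheme. Section 3 contains the examples, and section 4 proves their optimality.

## 2 The variable time-step scheme and its energy

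Let $c_1>0$, $t_n=c_1n^{1/(1+\beta)}$ and $\Delta t_n=t_{n+1}-t_n$. The scheme of [10] is
$$\frac{u_{n+1}-u_n}{\Delta t_n}=v_{n+1},\qquad \frac{v_{n+1}-v_n}{\Delta t_n}=-a(t_{n+1})v_{n+1}-\nabla F(u_{n+1}).\tag{5}$$
The steps decrease and $\Delta t_n\sim\frac{c_1^{1+\beta}}{1+\beta}t_n^{-\beta}$. If $c_F$ is a Lipschitz constant of $\nabla F$, the step restriction [10, (16)] reads
$$c_Fc_1^{1+\beta}<2c(1+\beta).\tag{6}$$

We treat (1) and (5) together, using the backward derivative of the calculus on time scales.

- For (1), the set of times is $\mathbb T=[0,\infty)$, $h=0$ and $f^-=f$. Derivatives and integrals are the usual ones.
- For (5), $\mathbb T=\{t_n\}$, $u(t_n)=u_n$ and $u'(t_n)=v_n$. At $t=t_{n+1}$ we put $h=\Delta t_n$, $f^-=f(t_n)$ and $f'=(f-f^-)/h$. We write $\int_s^tf=\sum_{s<r\le t}h(r)f(r)$.

All times belong to $\mathbb T$, except that the *zeros* of a real function on $\{t_n\}$ are those of its piecewise affine interpolant. In both cases
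$$\int_s^tf'=f(t)-f(s),\qquad (fg)'=fg'+f'g^-,\qquad f^-=f-hf',\tag{7}$$
and the equation is
$$u''+au'+\nabla F(u)=0.\tag{8}$$
Every statement about (8) is thus a statement about each of (1) and (5). The energy is $E=\frac12\|u'\|^2+F(u)$.

**Lemma 2.1.** *Let $u$ be a solution of (8) for $t>T$.*

1. *If $u$ stays in a convex set on which $\nabla F$ is $c_F$-Lipschitz, then*
$$\Big|E'+a\|u'\|^2+\frac h2\|u''\|^2\Big|\le\frac{c_F}2h\|u'\|^2.\tag{9}$$
2. *Assume that $F\ge0$, that $\nabla F$ is $c_F$-Lipschitz on $\mathbb R^d$ with $c_F\ge2$, and that*
$$a=\varepsilon\in(0,1]\quad\text{and}\quad c_Fh\le\varepsilon\qquad\text{for }t>T.\tag{10}$$
*Then any data at $T$ determine a unique solution, which depends continuously on them and on $\varepsilon$. With $C=C(c_F)$,*
$$-C\varepsilon E\le E'\le-\frac\varepsilon2\|u'\|^2.\tag{11}$$
3. *If $F\ge0$ and $0\le a\le1$, then $u$ extends backwards to time $0$.*

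*Proof.* We have $(\frac12\|u'\|^2)'=\langle u',u''\rangle-\frac h2\|u''\|^2$ and $|F(u)'-\langle\nabla F(u),u'\rangle|\le\frac{c_F}2h\|u'\|^2$. This gives (9).

Under (10), $h\le\frac12$ and $h^2c_F\le\frac12$. Hence the implicit step
$$(1+h\varepsilon)u+h^2\nabla F(u)=(1+h\varepsilon)u^-+h(u')^-$$
is solved by the contraction principle. Since $\|\nabla F\|^2\le2c_FF$, we have $\|u''\|^2\le CE$, and (11) follows from (9).

Finally, (5) is explicit backwards in time. For (1), the bound $|E'|\le2E$ excludes blow-up. □

## 3 Construction of bounded solutions without limit

In this section we fix a real $p>4$ and any $c_1>0$. We put
$$\mu=\frac12-\frac1p,\qquad\beta^*=\beta^*(1/p)=\frac p{2p-4},$$
and we assume $\beta^*<\beta<1$.

### 3.1 Slow and fast solutions

Let $G\ge1$, $\varepsilon\in(0,1]$ and $h\le\frac12$. Consider a real function $w$ with $(w,w')(T)\ne(0,0)$ such that, for $t>T$,
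$$w''+\varepsilon w'+qw=0,\qquad 0\le q(t)\le\min\big(1,G|w(t)|^{p-2}\big).\tag{12}$$
By backward uniqueness, $(w,w')$ never vanishes. Each zero of $w$ in $(T,\infty)$ is transversal: the slopes on its two sides are nonzero and have the same sign. For a zero at a node, this is because $w^-=0$ implies $(1+h\varepsilon+h^2q)w'=(w')^-$.

Put $\zeta=w+2w'/\varepsilon$ and $Y=(w+\zeta)/2$. Then
$$w'=\frac\varepsilon2(\zeta-w),\qquad \zeta'=\frac\varepsilon2\Big(\Big(1-\frac{4q}{\varepsilon^2}\Big)w-\zeta\Big),\qquad Y'=-\frac{qw}\varepsilon.\tag{13}$$
We call a time $s\ge T$ *quiet* if $q\le\varepsilon^2/8$ for $t>s$. When quiet times exist, $w$ is *slow* if $w\zeta>0$ at some quiet time, and *fast* otherwise. The next lemma is a version of the alternative of [7].

**Lemma 3.1.**

1. *If $m=\max(|w(s)|,|\zeta(s)|)$ satisfies $G(2m)^{p-2}\le\varepsilon^2/8$, then $s$ is quiet and $|w|,|\zeta|\le m$ on $[s,\infty)$.*
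2. *Let $s$ be quiet. If $w(s)\zeta(s)\ge0$, then $w$ and $\zeta$ have the strict sign of $Y(s)$ for all $t>s$. In any case $w$ has at most one zero in $[s,\infty)$.*
3. *If $w$ is slow, then $\liminf t^{1/(p-2)}|Y(t)|>0$.*
4. *If $w$ is fast and $s$ is quiet, then on $[s,\infty)$ the sign of $w$ is constant and $ww'<-\frac\varepsilon2w^2$. Moreover $w$ and $w'$ decay exponentially.*

*Proof.* As long as $q\le\varepsilon^2/8$, the matrix $A$ of the system for $(w,\zeta)$ has positive off-diagonal entries and nonpositive row sums. The matrix carrying $(w,\zeta)$ from one time to a later one therefore has positive entries and row sums at most $1$. In the discrete case this is seen by inverting the $2\times2$ matrix $I-hA$.

Point 1 follows by continuity for (1). For (5) it follows by induction, because $|w^-|,|\zeta^-|\le m$ and the identity
$$(1+h\varepsilon+h^2q)w=(1+h\varepsilon)w^-+h(w')^-$$
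give $|w|\le2m$, hence $q\le\varepsilon^2/8$.

Positivity gives the first part of point 2. At the first time of $\mathbb T$ at or after a zero we have $ww'\ge0$, hence $w\zeta\ge0$. This gives the second part.

If $w$ is slow, we may assume $w,\zeta>0$ for large $t$. Then $w\le2Y$ and $0\le-Y'\le G(2Y)^{p-1}/\varepsilon$. By convexity, $(Y^{2-p})'\le(p-2)Y^{1-p}(-Y')$, which is bounded. This proves point 3.

If $w$ is fast, point 2 shows that $w\zeta<0$ at every quiet time, that is, $ww'<-\frac\varepsilon2w^2$. Hence $ww^-=w^2-hww'>0$. Finally $(w^2)'\le2ww'\le-\varepsilon w^2$ and $(\zeta^2)'\le2\zeta\zeta'\le-\varepsilon\zeta^2$. □

**Lemma 3.2.**

1. *The function $W=ww'+\frac\varepsilon2w^2$ satisfies*
$$\tfrac34w'^2-\tfrac54qw^2\le W'\le2w'^2-\tfrac34qw^2.\tag{14}$$
2. *If $q\le Q\le1$ for $t>s$, two zeros of $w$ in $[s,\infty)$ are at least $\frac12Q^{-1/2}$ apart.*
3. *Let $e\in(0,1]$ and $\varepsilon\le e^\mu$. Assume that on $[s,t]$*
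$$q\ge|w|^{p-2},\qquad |w|^p\le e,\qquad w'^2\le2e,\qquad \tfrac12w'^2+G|w|^p\ge e/4.$$
*Then, with $C=C(G)$,*
$$e(t-s)\le C\Big(\int_s^t|w|^p+e^{1-\mu}\Big).\tag{15}$$
*If moreover $w$ has constant sign on $[s,t]$, then $t-s\le Ce^{-\mu}$.*

*Proof.* By (7), $W'=(1+\frac{h\varepsilon}2)w'^2+hqww'-qw^2$. Since $|hqww'|\le\frac14(w'^2+qw^2)$, we get (14).

Suppose $w>0$ between two consecutive zeros at distance $\ell$. Let $m=w(r)$ be its maximum there, so that $w'(r)\ge0$. We have $w''+\varepsilon w'\ge-Qm$, hence $w'(t)\ge-Qm(t-r)$, up to the first time of $\mathbb T$ at or after the second zero. Thus $m\le Qm\ell(\ell+\frac12)$, which proves point 2.

In point 3, we have $|W|\le2e^{1-\mu}$, and (14) gives $W'\ge\frac38e-3G|w|^p$. Integration yields (15). If $w$ has constant sign, then
$$\int_s^t|w|^p\le e^{1/p}\int_s^tq|w|=e^{1/p}\,\Big|\big[w'+\varepsilon w\big]_s^t\Big|\le Ce^{1-\mu},$$
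and the last assertion follows from (15). □

### 3.2 A polynomial potential

Let
$$P(x,y,z)=\big(1+(x-1)^2\big)|y|^p+\big(1+(x+1)^2\big)|z|^p.\tag{16}$$
Since [10] assumes a globally Lipschitz gradient, we also consider the truncation
$$\tilde P(x,y,z)=g(x)\phi(y)+g(-x)\phi(z).$$
Here $g$ and $\phi$ are of class $C^2$ and bounded together with their first two derivatives. We take $g\ge1$, with $g(x)=1+(x-1)^2$ on $[-3,3]$. We take $\phi$ even, equal to $|y|^p$ on $[-1,1]$, with positive derivative on $(0,\infty)$.

For $F=P$ and for $F=\tilde P$, the critical set is $\{y=z=0\}=\operatorname{argmin}F$. Near this set
$$pF=y\,\partial_yF+z\,\partial_zF\le2F^{1/p}\|\nabla F\|,$$
so (3) holds with $\theta=1/p$.

We work with $F=\tilde P$, $c_F\ge2$ and $G=p\sup g$. The constants $C$ depend only on $\tilde P$. A solution $u=(x,y,z)$ is *admissible from $T$* if (10) holds and $GE(T)^{2\mu}\le1$. In that case $|y|^p,|z|^p\le E<1$ for $t\ge T$. Each of $y,z$ then solves (12), with
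$$q_y=pg(x)|y|^{p-2},\qquad q_z=pg(-x)|z|^{p-2},\qquad q_y,q_z\le GE^{2\mu}.$$

**Lemma 3.3.** *If $u$ is admissible from $T$, then for $T\le s\le t$*
$$\int_s^\infty E\le C\Big(\frac{E(s)}\varepsilon+\varepsilon E(s)^{2/p}\Big),\tag{17}$$
$$|x'(t)|+\varepsilon\int_s^t|x'|\le|x'(s)|+C\int_s^\infty E.\tag{18}$$
*In particular $E\to0$, $x$ has a limit, and all large times are quiet for $y$ and $z$. If $y$ or $z$ is slow, then*
$$\liminf_{t\to\infty}t^{2\beta^*}E(t)>0.\tag{19}$$

*Proof.* Adding the inequalities (14) for $y$ and $z$ gives $(W_y+W_z)'\le2\|u'\|^2-\frac34pF$. Moreover
$$|W_y|+|W_z|\le C\big(E^{1/2+1/p}+\varepsilon E^{2/p}\big)\le C\big(E/\varepsilon+\varepsilon E^{2/p}\big),$$
and $\int_s^\infty\|u'\|^2\le2E(s)/\varepsilon$ by (11). This proves (17).

Since $|\partial_xF|\le CE$, the equation for $x$ gives $|x'|'\le-\varepsilon|x'|+CE$, hence (18). Finally $|Y|\le3E^{1/p}/\varepsilon$, so (19) follows from lemma 3.1. □

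The next proposition shows that a single drop of the damping can exchange the roles of $y$ and $z$, while moving $x$ by a definite amount.

**Proposition 3.4.** *There is $\delta>0$, depending only on $\tilde P$, with the following property. Let $u$ be admissible from some time, with damping $\varepsilon_0$. Assume that $y$ is slow, $z$ is fast and $\xi=\lim x\in[-2,2]$. Let $k\ge1$.*

*Then there are arbitrarily large times $T$, and for each of them some $\varepsilon\in[kT^{-\beta},\varepsilon_0/2]$, such that the solution obtained by replacing $\varepsilon_0$ with $\varepsilon$ on $(T,\infty)$ is admissible from $T$ and satisfies:*

1. *$y$ is fast and $z$ is slow;*
2. *$|x-\xi|\le\frac14$ on $[T,\infty)$;*
3. *if $|\xi-1|\ge\frac12$, the new limit $\tilde\xi$ of $x$ satisfies $|\tilde\xi-1|\le|\xi-1|-\delta$.*

*In particular $\tilde\xi\in[-2,2]$.*

*Proof.* Since $|x'|$ is integrable, we can let $T\to\infty$ along a sequence on which $|x'(T)|\le1/T$. Put $e=E(T)$. Then $e\to0$, and by (19) we have $\sqrt e\ge c_0T^{-\beta^*}$ with $c_0>0$ independent of $T$. Hence
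$$x'(T)=o(\sqrt e),\qquad T^{-\beta}=o(\sqrt e),\qquad\sup_{t>T}h=o(\sqrt e).$$
Also $y(T)\ne0$, while $z(T)$ and $z'(T)$ are smaller than any power of $e$.

We take
$$\varepsilon=K\sqrt e,\qquad K\in[K_0,K_1],$$
where $1\le K_0<K_1$ will depend only on $\tilde P$. All estimates below hold for $T$ large, uniformly in $K$. The positive constants $C,b,b_i$ do not depend on $K_0,K_1$. For $T$ large, the new solution is admissible from $T$ and $kT^{-\beta}\le\varepsilon\le\min(\varepsilon_0/2,e^\mu)$.

*Step 1: $x$ moves little.* By (17), $\int_T^\infty E\le C\sqrt e/K$. By (18), $|x'|\le C\sqrt e/K$ and $\int_T^\infty|x'|\le C/K^2$. We fix $K_0$ so large that $x'^2\le e/4$ and $\int_T^\infty|x'|\le\frac18$. Since $x(T)\to\xi$, point 2 follows.

*Step 2: $z$ stays small and becomes slow.* With the new damping, $|z(T)|,|\zeta_z(T)|\le e$, and $G(2e)^{p-2}\le\varepsilon^2/8$. By lemma 3.1, $T$ is quiet for $z$, we have $|z|,|\zeta_z|\le e$ on $[T,\infty)$, and $z$ changes sign at most once. The last equation of (13) then gives $\int_T^\infty q_z|z|\le4\varepsilon e$. Therefore
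$$\int_T^\infty|z|^p\le4\varepsilon e^2.\tag{20}$$

Suppose that $z$ is fast for the new damping. Then it has constant sign on $[T,\infty)$, say positive. Integrating (12) gives
$$z'(T)+\varepsilon z(T)=\int_T^\infty q_zz>0.$$
But $z$ was fast for the old damping, so $z'(T)<-\frac{\varepsilon_0}2z(T)\le-\varepsilon z(T)$. This contradiction shows that $z$ is slow, for every $K$.

*Step 3: $y$ pushes $x$ towards $1$.* By (11), $E\ge e/2$ on an interval $J=[T,T+b/\varepsilon]$. By steps 1 and 2, $\frac12y'^2+G|y|^p\ge e/4$ on $J$. So point 3 of lemma 3.2 applies to $y$ on $J$. Since $e^{-\mu}=o(1/\varepsilon)$, it gives
$$\int_T^\infty|y|^p\ge b_1e/\varepsilon=b_1\varepsilon/K^2.$$
Integrating the equation for $x$, we obtain
$$\varepsilon\big(\tilde\xi-x(T)\big)=x'(T)+2\int_T^\infty(1-x)|y|^p-2\int_T^\infty(1+x)|z|^p.$$
The first and last terms on the right are $o(\varepsilon)$, the last one by (20). If $|\xi-1|\ge\frac12$, then $1-x$ has the sign of $1-\xi$ and $|1-x|\ge\frac14$. Together with point 2, this proves point 3 with $\delta=b_1/(4K_1^2)$.

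*Step 4: counting the zeros of $y$.* Let $N(K)$ be the number of zeros of $y$ in $(T,\infty)$. We claim that
$$b_2\frac{e^\mu}\varepsilon\le N(K)\le b_3\frac{e^\mu}\varepsilon.\tag{21}$$
By point 3 of lemma 3.2, every subinterval of $J$ of length $Ce^{-\mu}$ contains a zero. This gives the lower bound.

For the upper bound, put $e_j=2^{-j}e$ and $Q_j=Ge_j^{2\mu}$. Let $s_j\ge T$ be the first time at which $E\le e_j$, and let $m$ be the first index with $Q_m\le\varepsilon^2/8$.

For $j<m$ we have $\varepsilon\le Ce_j^\mu$, so (17) gives $\int_{s_j}^\infty E\le Ce_j/\varepsilon$. Since $E>e_j/2$ before $s_{j+1}$ and $h\le1$, it follows that $s_{j+1}-s_j\le C/\varepsilon$. By point 2 of lemma 3.2, the number of zeros in $[s_j,s_{j+1}]$ is at most
$$1+CQ_j^{1/2}/\varepsilon\le C2^{-j\mu}e^\mu/\varepsilon.$$
The time $s_m$ is quiet, so there is at most one further zero. Summing over $j$ proves (21).

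*Step 5: choice of $K$.* We fix $K_1=2K_0b_3/b_2$. By (21), $N(K_1)<N(K_0)$.

Suppose that $y$ is slow for some $K$. Then there is a time $s$ such that
$$GE(s)^{2\mu}<\varepsilon^2/8,\qquad y(s)\zeta_y(s)>0.$$
These inequalities persist for nearby $K$, and they exclude zeros in $[s,\infty)$. The zeros in $[T,s]$ are interior and transversal, so their number is unchanged for nearby $K$. Thus $N$ is locally constant at every $K$ for which $y$ is slow.

Since $N$ is not constant on the interval $[K_0,K_1]$, there is a $K$ for which $y$ is fast. □

We can now state our main result.

**Theorem 3.5.** *Let $p>4$, $\frac p{2p-4}<\beta<1$ and $c_1>0$, and let $F=P$ or $F=\tilde P$. For each of (1) and (5), there exist a nonincreasing step function $a$ with*
$$(1+t)^{-\beta}\le a(t)\le1,\qquad\lim_{t\to\infty}a(t)=0,$$
*and a solution $u$ which satisfies $\|u(t)\|\le3$ for all large $t$ and has no limit.*

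*Proof.* Let first $F=\tilde P$. Take $a=1$ and a time $S$ after which $c_Fh\le1$. At $S$ we prescribe
$$x=x'=0,\qquad y=\eta,\quad y'=0,\qquad (z,\zeta_z)=\eta(\cos\varphi,\sin\varphi).$$
For $\eta>0$ small and all $\varphi$, the solution is admissible from $S$, and $S$ is quiet for $y$ and $z$. In particular $y$ is slow. By lemma 3.3 we may also assume $|x|\le1$.

Consider the set of $\varphi$ for which $z$ and $\zeta_z$ are both positive at some time, and the set for which they are both negative at some time. These sets are open and nonempty, and they are disjoint by lemma 3.1. Hence some $\varphi$ belongs to neither, and for this value $z$ is fast. Let $\xi_0$ be the corresponding limit of $x$.

We now apply proposition 3.4 for $k=1,2,\dots$. For even $k$ we apply it through the symmetry $(x,y,z)\mapsto(-x,z,y)$ of $\tilde P$. This gives times $T_k$, dampings $\varepsilon_k$ and limits $\xi_k\in[-2,2]$. We choose each $T_k$ so large that $T_k\uparrow\infty$ and $|x(T_k)-\xi_{k-1}|\le1/k$.

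Set $a=1$ on $[0,T_1]$ and $a=\varepsilon_k$ on $(T_k,T_{k+1}]$. Since $kT_k^{-\beta}\le\varepsilon_k\le\varepsilon_{k-1}/2$, this function has the required properties. The resulting solution satisfies $|x|\le9/4$ and $|y|,|z|<1$ on $[S,\infty)$. It is therefore a solution for $P$ as well. In either case it extends to time $0$ by lemma 2.1.

If $x$ had a limit $\xi$, then $\xi_k\to\xi$. One of $|\xi-1|$ and $|\xi+1|$ is at least $1$. Point 3 of proposition 3.4 would then give $|\xi_k-\xi_{k-1}|\ge\delta$ for all large odd $k$ or for all large even $k$, a contradiction. □

**Remark 3.6.** For $F=\tilde P$ and $c_1$ small, every hypothesis of [10, Theorem 3.7] holds except the bound on $\beta$. The damping is adapted to the solution, and it is not comparable to $t^{-\beta}$: indeed $t^\beta a(t)\to\infty$.

### 3.3 A convex potential

Let $V:\mathbb R\to\mathbb R$ be the $C^1$ function equal to $(|x|-1)_+^p$ on $[-2,2]$ and affine on each remaining half-line. It is convex and coercive, its derivative is Lipschitz, and it satisfies (3) with $\theta=1/p$.

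**Theorem 3.7.** *The conclusion of theorem 3.5 also holds for $F=V$, with a solution $x$ such that $\liminf x=-1$ and $\limsup x=1$.*

*Proof.* Under (10), and when $E$ is small, both $w=x-1$ and $w=-1-x$ solve (12) with $G=p$. We say that the solution is *captured* at $1$, respectively at $-1$, if the corresponding $w$ is slow and eventually positive.

In that case $qw$ is integrable by (13), hence so is $V(x)$. By (11), $E$ is integrable and tends to $0$. Lemma 3.1 gives (19) as before. For $a=1$, the solution starting at rest from $1+\eta$ at a large time is captured at $1$ if $\eta>0$ is small.

Assume that a solution is captured at $1$. For $T$ large put $e=E(T)$, and use the damping $\varepsilon=K\sqrt e$ after $T$, with $K\in[\frac12,1]$. By (19), $\varepsilon T^\beta\to\infty$, so (10) holds. We show that for some $K$ the new solution is captured at $-1$.

For fixed $L$, (11) gives $E=e(1+o(1))$ and $x=1+o(1)$ on $[T,T+Le^{-\mu}]$. By point 3 of lemma 3.2, $x$ enters $[-1,1]$ before time $T+Ce^{-\mu}$. It then decreases as long as it stays in this interval. Hence there is a time $s$, independent of $K$, at which
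$$x(s)\le1,\qquad x(s)=1+o(1),\qquad x'(s)=-\sqrt{2e}\,(1+o(1)).$$

From now on let $w=-1-x$. Then $Y(s)=-2+\sqrt2/K+o(1)$. This is continuous in $K$ and changes sign on $[\frac12,1]$, so we can choose $K$ with $Y(s)=e$.

While $x\ge-1$ we have $Y=e$ and $w'=\varepsilon(Y-w)\ge\varepsilon e$. So there is a first time $r>s$ with $w(r)\ge0$. At this time $w'>0$, and $Y\le e$ by (13). Thus $0\le w(r)\le e$ and $0<\zeta(r)\le2e$. Since $p(4e)^{p-2}\le\varepsilon^2/8$, points 1 and 2 of lemma 3.1 show that the solution is captured at $-1$.

By symmetry we can repeat this step indefinitely. We choose the switching times $T_k\uparrow\infty$ so large that $kT_k^{-\beta}\le\varepsilon_k\le\varepsilon_{k-1}/2$ and $E(T_k)\le1/k$. Then $E\to0$, while $x(T_k)$ is alternately larger than $1$ and smaller than $-1$. Lemma 2.1 extends the solution to time $0$. □

## 4 Asymptotics up to the critical exponent

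In this section we make the following assumptions.

**(A)** *The damping $a$ is nonincreasing and satisfies (2). The solution $u$ of (8) stays, for large $t$, in a closed ball $B$ on which $\nabla F$ is $c_F$-Lipschitz. In the discrete case, (6) holds.*

**(B)** *Inequality (3) holds with the same $\theta$ at every critical point in $B$. Moreover either* (i) *$F$ is convex, or* (ii) *$F$ is real analytic.*

By (9) and (6), there are $\kappa>0$ and $T_0$ such that $u\in B$ on $[T_0,\infty)$ and
$$h\le1,\qquad E'\le-\kappa a\|u'\|^2\qquad\text{for }t>T_0.\tag{22}$$
So $E$ has a finite limit. Adding a constant to $F$, we assume that this limit is $0$. Note that $F$ may then take negative values. By compactness, there are $\nu,e_0>0$ such that
$$\|\nabla F(x)\|\ge\nu|F(x)|^{1-\theta}\quad\text{if }\operatorname{dist}(x,B)\le e_0\text{ and }|F(x)|\le e_0.\tag{23}$$
We put $B_e=\{x\in B:F(x)\le e\}$.

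We need a multiplier to replace the field $(0,y,z)$ of lemma 3.3. In the analytic case it comes from the following known results.

- **Lipschitz selections** [5, Theorem 1.1]. Assign to each point of a metric space a nonempty compact convex subset of $\mathbb R^d$. If the restriction to every set of at most $2^d$ points has an $M$-Lipschitz selection, then there is a global $\gamma M$-Lipschitz selection, with $\gamma=\gamma(d)$.
- **Definable functions** [4, 13]. The globally subanalytic sets, called definable below, form an o-minimal structure. In particular they are stable under first order definitions and admit definable choice. A definable function of $e>0$ either vanishes near $0$ or has a convergent Puiseux expansion there. In a definable family, the leading exponent takes finitely many values.

**Lemma 4.1.** *There are $M\ge1$ and $\rho>0$ such that, for every small $e>0$, there is an $M$-Lipschitz map $X:B_e\to\mathbb R^d$ with*
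$$\|X\|\le Me^\rho,\qquad\langle X,\nabla F\rangle\ge\min(F,MF).\tag{24}$$
*In case* (i) *one can take $\rho=\theta$.*

*Proof.* (i) Let $\Pi$ be the projection onto the closed convex set $\{F\le0\}$, which contains the cluster points of $u$. The map $X(x)=x-\Pi x$ is $1$-Lipschitz, and $\langle X,\nabla F\rangle\ge F$ by convexity.

The bound on $X$ is the classical error bound. For $x\in B_e$, let $x^*$ minimize $F_+^\theta+\frac{\nu\theta}2\|\cdot-x\|$. Then $F(x^*)\le e$ and $\|x^*-x\|\le2e^\theta/(\nu\theta)$. If $F(x^*)>0$, minimality gives $\|\nabla F(x^*)\|\le\frac\nu2F(x^*)^{1-\theta}$, contrary to (23). So $F(x^*)\le0$ and $\|X(x)\|\le\|x^*-x\|$.

(ii) We differentiate along arcs, as in the usual proofs of inequalities of Łojasiewicz type. Call a $2^d$-tuple $(x_i)$ of points of $B$ *$(M,\eta)$-good* if there are vectors $X_i$ with
$$\|X_i\|\le\eta,\qquad\|X_i-X_j\|\le M\|x_i-x_j\|,\qquad\langle X_i,\nabla F(x_i)\rangle\ge\min\big(F(x_i),MF(x_i)\big).$$
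We claim that there is $M\ge1$ such that, for every $\eta>0$, all tuples in $B_e$ are $(M,\eta)$-good when $e$ is small enough.

Otherwise, definable choice gives definable maps $\eta(M)>0$ and $x_i(M,e)\in B_e$ such that $(x_i(M,e))$ is never $(M,\eta(M))$-good. As $e\to0$, the leading exponents of the bounded functions $\|x_i-x_j\|$ and $F(x_i)$ lie in an interval $[0,Q]$ independent of $M$. Fix $M>2Q+1$ and put
$$X_i=2e\,\partial_ex_i.$$
The Puiseux expansions show that $X_i\to0$, and that $\|X_i-X_j\|\le M\|x_i-x_j\|$ for small $e$. They also give
$$\langle X_i,\nabla F(x_i)\rangle=2e\,\partial_e\big(F(x_i)\big)=(2r_i+o(1))F(x_i),\qquad r_i\in[0,Q].$$
If $F(x_i)>0$ for small $e$, then $r_i\ge1$ because $F(x_i)\le e$. So the tuple is good for small $e$. This contradiction proves the claim.

For this $M$, consider the infimum of the $\eta$ such that all tuples in $B_e$ are $(M,\eta)$-good. It is a definable function of $e$ tending to $0$, so it is less than $e^\rho$ for some $\rho>0$ and all small $e$. We apply the selection theorem to the sets
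$$\big\{X:\ \|X\|\le e^\rho,\ \langle X,\nabla F(x)\rangle\ge\min(F(x),MF(x))\big\},\qquad x\in B_e,$$
and enlarge $M$. □

**Lemma 4.2.** *Let $e>0$ be small, $\alpha\in(0,1]$ and $T_0\le s<s'$. Assume that $\alpha/2\le a\le\alpha$ on $(s,s']$ and $e/2\le E\le e$ on $[s,s']$. Then $D=s'-s$ satisfies*
$$D\le C\big(\alpha^{-1}+\alpha e^{2\rho-1}\big).\tag{25}$$
*In case* (ii) *we also have*
$$D\le C\big(\alpha^{-1}+\alpha e^{2\theta-1}+e^{-\frac34(1-\theta)}\big).\tag{26}$$
*The constant $C$ does not depend on $e,\alpha,s,s'$.*

*Proof.* We may assume $\alpha D\ge C_0$, where $C_0\ge6$ is a large constant. Put $\sigma^2=e/(\alpha D)\le e/C_0$. By (22), $\int_s^{s'}\|u'\|^2\le C\sigma^2D$.

For every $\tau\in[1,D/6]$ there are times $r<r'$ in $(s,s']$ such that
$$\tau\le r'-r\le6\tau,\qquad \|u'(r)\|+\|u'(r')\|\le C\sigma,\qquad\int_r^{r'}\big(\|u'\|^2+\|(u')^-\|^2\big)\le C\sigma^2\tau.\tag{27}$$
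Indeed, cut $(s,s']$ into consecutive pieces of length between $\tau$ and $2\tau$, and group them in triples, discarding a remainder. There are at least $D/(12\tau)$ triples, so $\int\|u'\|^2\le C\sigma^2\tau$ on one of them. Choose $r$ in its first piece and $r'$ in its third, at times where $\|u'\|^2$ is at most its mean over the piece. The bound on $(u')^-$ follows because $h$ is nonincreasing and $h\le1\le\tau$.

Since $F(u)\ge\frac e2-\frac12\|u'\|^2$, (7) and lemma 4.1 give
$$\langle X(u),u'\rangle'\le-\frac e2+C\big(\|u'\|^2+\|(u')^-\|^2\big)+C\alpha e^\rho\|u'\|.$$
We integrate over $(r,r']$ with $\tau=D/6$ and obtain
$$e\le C\big(\sigma^2+\alpha e^\rho\sigma+e^\rho\sigma/D\big).$$
For $C_0$ large this implies $e\le C\alpha e^\rho\sigma$, that is, $D\le C\alpha e^{2\rho-1}$. This proves (25). It also gives $e/\alpha\le C/D$, hence
$$\sigma\le C/D.\tag{28}$$

In case (ii), take $\tau=\sigma^{-1/3}\ge1$. If $D\le C_0\tau$, then $D^6\le C\alpha D/e$. So $D\le Ce^{-1/5}$, and (26) holds because $\frac34(1-\theta)\ge\frac38$.

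Assume now $D\ge C_0\tau$. Choose $r,r'$ as in (27), and denote means over $(r,r']$ by a bar. On $[r,r']$ we have $\|u-\bar u\|\le C\sigma\tau=C\sigma^{2/3}$. By (8), $\|\overline{\nabla F(u)}\|\le C(\sigma/\tau+\alpha\sigma)$. In the Taylor expansion of $\nabla F$ at $\bar u$, the linear term has mean zero. Therefore
$$\|\nabla F(\bar u)\|\le C\big(\sigma^{4/3}+\alpha\sigma\big).\tag{29}$$

The trapezoidal rule gives
$$F(u)-F(\bar u)=\tfrac12\langle\nabla F(u)+\nabla F(\bar u),u-\bar u\rangle+O(\sigma^2),$$
and by (7) and (8),
$$\langle\nabla F(u),u-\bar u\rangle=-\langle u-\bar u,u'\rangle'+\langle u',(u')^-\rangle-a\langle u',u-\bar u\rangle.$$
Taking means, we find
$$|F(\bar u)-\bar E|\le C(\sigma^2+\alpha\sigma^2\tau)=C(\sigma^2+e\tau/D)\le Ce/C_0,$$
with $C$ independent of $C_0$. For $C_0$ large, $e/4\le F(\bar u)\le2e$.

By (23) and (29), either $e^{1-\theta}\le C\alpha\sigma$ or $e^{1-\theta}\le C\sigma^{4/3}$. The first alternative gives $D\le C\alpha e^{2\theta-1}$. By (28), the second gives $D\le Ce^{-\frac34(1-\theta)}$. □

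**Theorem 4.3.** *Assume* (A), (B) *and $\beta\le\beta^*(\theta)$. In case* (ii) *assume also $\beta<\frac2{3(1-\theta)}$, which is automatic if $\theta<1/5$. Then $\int_0^\infty\|u'\|<\infty$, $u'\to0$, and $u$ converges to a critical point of $F$.*

*Proof.* If $E$ vanishes at some time after $T_0$, then $u$ is eventually constant by (22). So we assume $E>0$, and we increase $T_0$ so that $E(T_0)$ is small.

For $\alpha=2^{-j}$ and $e=2^{-k}$, call *cell of level $k$* a nonempty set of the form
$$\{t>T_0:\ \alpha/2<a(t)\le\alpha,\ e/2<E^-(t)\le e\}.$$
Since $a$ and $E$ are nonincreasing, the cells are consecutive intervals of $\mathbb T$. Lemma 4.2 applies to each of them after removing at most one step, of length $h\le1\le\alpha^{-1}$.

Put $\lambda=1/(2\beta)$. Our assumptions say that $1-2\theta\le\lambda$ and, in case (ii), $\frac34(1-\theta)<\lambda$. Using (25) in case (i) and (26) in case (ii), we find $\eta>0$ such that the duration of a cell is at most
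$$C\big(\alpha^{-1}+(\alpha+e^\eta)e^{-\lambda}\big).\tag{30}$$
On a cell, $\int\|u'\|^2\le Ce/\alpha$ by (22). So (25) and the Cauchy–Schwarz inequality give
$$\int_{\rm cell}\|u'\|\le C\big(\sqrt e/\alpha+e^\rho\big).\tag{31}$$

From now on we consider only the levels $k\ge1$ which occur. Let $\alpha_k^+$ and $\alpha_k^-$ be the largest and smallest values of $\alpha$ at level $k$. The number $n_k$ of cells of this level is at most $1+\log_2(1/\alpha_k^-)$. We apply (2) at a time $t$ in the last cell of level $k$, and bound $t$ by summing (30):
$$(\alpha_k^-)^{-1/\beta}\le C(1+t)\le C\Big(\frac k{\alpha_k^-}+\sum_{i\le k}\big(\alpha_i^++n_i2^{-\eta i}\big)2^{\lambda i}\Big).\tag{32}$$
The right side is at most $C2^{\lambda k}/\alpha_k^-$. Since $\beta<1$, it follows that $n_k\le Ck$.

Put $R_k=2^{-k/2}/\alpha_k^-$. By (31),
$$\int_{T_0}^\infty\|u'\|\le C\sum_k\big(R_k+k2^{-\rho k}\big).$$
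It remains to sum the $R_k$. By Young's inequality, the term $k/\alpha_k^-$ in (32) can be absorbed in the left side at the cost of $Ck^{1/(1-\beta)}$. Multiplying by $2^{-\lambda k}$, we obtain for some $\eta'>0$
$$R_k^{1/\beta}\le C\Big(2^{-\eta'k}+\sum_{i\le k}\alpha_i^+2^{-\lambda(k-i)}\Big).\tag{33}$$

The levels with $\alpha_k^-\ge2^{-k/4}$ satisfy $R_k\le2^{-k/4}$. Let $k_1<k_2<\dots$ be the other levels. Take $k=k_m$ with $m\ge2$, and put $l=\lfloor m/2\rfloor$. If $i\le k_l$, then $k-i\ge l$. If $i>k_l$, the monotonicity of $a$ gives $\alpha_i^+\le\alpha_{k_l}^-\le2^{-l/4}$. So (33) yields
$$R_{k_m}^{1/\beta}\le C\big(2^{-\eta'm}+2^{-\lambda l}+2^{-l/4}\big).$$
Hence $\sum R_k<\infty$, and $u$ has finite length.

Let $u_\infty$ be its limit. Then $\frac12\|u'\|^2=E-F(u)$ converges, necessarily to $0$. By (8), $\int_{T_0}^t\nabla F(u)$ is bounded, so $\nabla F(u_\infty)=0$. □

**Corollary 4.4.** *Let $\beta\in(0,1)$. For either (1) or (5), say that convergence holds in a class of potentials if every solution satisfying* (A) *converges, for every $F$ in the class and in every dimension.*

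1. *Convergence holds for real analytic potentials if and only if $\beta\le\frac12$.*
2. *If $1/\theta$ is an even integer at least $6$, convergence holds for real analytic potentials with exponent $\theta$ if and only if $\beta\le\beta^*(\theta)$.*
3. *If $\theta\in(0,\frac12]$, convergence holds for convex potentials with exponent $\theta$ if and only if $\beta\le\beta^*(\theta)$.*

*Points 1 and 2 remain true for polynomials whose critical points are all global minima.*

*Proof.* Sufficiency follows from theorem 4.3. For point 1, note that an analytic function has a common exponent $\theta>0$ at its critical points in $B$, and that $\frac12<\min\big(\beta^*(\theta),\frac23\big)$.

Necessity follows from theorems 3.5 and 3.7, with $c_1$ so small that (6) holds on the ball of radius $3$. For point 1 we take $p$ even and large, since $\beta^*(1/p)\to\frac12$. In point 3 there is nothing to prove if $\theta\ge\frac14$, because then $\beta^*(\theta)\ge1$. □

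**Remark 4.5.** Theorems 3.5 and 3.7 limit every possible extension of [9, 10] under the sole assumption (2) on the damping. Theorem 4.3 uses the monotonicity of $a$, and we do not know whether nonmonotone dampings can prevent convergence for smaller $\beta$ when $F$ is analytic. For nonincreasing dampings and analytic $F$, theorem 4.3 covers every $\beta<1$ if $\theta\ge\frac13$. We have not determined the exact threshold for the values $\theta<\frac13$ other than those in point 2.
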